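\documentclass[letterpaper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[tiny]{titlesec}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\begin{center}
\textbf{RECONSTRUCTION UP TO SYMMETRY FROM ONE REGULAR POINT SENSOR\\ IN PARABOLIC EQUATIONS WITH GENERIC NONLINEARITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}

Vector-valued Spectral Analysis (VSA) studies a field through the time series observed at individual points, without using the locations of those points. Configurations related by a spatial symmetry produce the same time series. We prove a converse for two classes of semilinear parabolic equations with a Baire generic smooth nonlinearity. The sensors being compared must be regular, which is a nondegeneracy condition on first derivatives; otherwise the smooth solutions are arbitrary, and may be chaotic. For scalar, translation-invariant equations with a flux nonlinearity, the Taylor series in time of the signal at one point and one instant determines the state up to translation. For reaction-diffusion systems on an unknown complete real-analytic manifold, with at least as many species as space dimensions, the signal of one species determines the universal cover and the lifted state up to isometry. On a compact invariant set of box-counting dimension $d_A$, over a $d$-dimensional torus in the first class or a closed simply connected manifold in the second, almost every choice of more than $2(d_A+d)$ lags separates the symmetry orbits of points that are regular at those lags. If almost every state has a regular point, the Gaussian-kernel VSA eigenfunctions for these lags form a basis of the symmetry-invariant observables. The results cover the Kuramoto-Sivashinsky model with a generic, arbitrarily small perturbation of its flux, but not the unperturbed model.

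\section{Introduction}

Many measurements of pattern-forming systems consist of a single time series, recorded by a probe placed in a fluid, a flame, or a reacting medium. It is common practice to treat a window of this series as a substitute for the entire field. The usual justification is the theory of delay-coordinate maps \cite{Takens,SYC}, together with its extensions to symmetric systems \cite{KingStewart} and to attractors of partial differential equations (PDEs) \cite{Robinson,KKZ}. That theory concerns a generic function of the whole state. The value of the field at a point is a very special function, and recent methods for reconstruction from point sensors accordingly take the injectivity of the delay map as a hypothesis \cite{TongChen}.

Results on actual point values go back to Foias and Temam \cite{FoiasTemam}. In one space dimension, two nearby points are determining for the Ginzburg-Landau equation \cite{Kukavica}, and four for the Kuramoto-Sivashinsky (KS) equation \cite{FoiasKukavica}. Kukavica and Robinson \cite{KR} showed that sufficiently many generic points in space or space-time distinguish the elements of a finite-dimensional attractor. In all of these works the domain is known. In the literature on inverse problems, Tzou \cite{Tzou} recovers a three-dimensional manifold from nonlinear waves observed at one point, using all small sources supported in an open set. Feizmohammadi and Krupchyk \cite{FK} recover a manifold from one uncontrolled solution, observed on an open set subject to geometric conditions.

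The question takes a particularly sharp form in the Vector-valued Spectral Analysis (VSA) framework of Giannakis, Ourmazd, Slawinska, and Zhao \cite{VSA}. There, a pair consisting of a state and a spatial point is represented only by the delay vector observed at that point, and patterns are extracted as eigenfunctions of a kernel on such vectors. Proposition~1 of \cite{VSA} shows that each orbit of the spatial symmetry group lies in a fiber of this pointwise delay map. The interpretation of VSA as a quotient by symmetry requires the opposite inclusion as well. If the fibers are larger than the orbits, there are invariant patterns that no number of eigenfunctions can represent. For linear equations the fibers can indeed be larger, and a remedy that perturbs the equation by a spatially dependent force would destroy the symmetry in question.

Here, we prove the opposite inclusion by perturbing only the nonlinear function in the equation. The sensor and the linear part are left unchanged, and the equation keeps its invariance under translations or isometries. For a Baire generic smooth nonlinearity, and for sensors that are regular in the sense of Definition~\ref{defReg}, we show that: a) In scalar flux equations, one point signal determines the state up to translation; b) In reaction-diffusion systems with at least as many species as dimensions, on an unknown complete analytic manifold, one scalar point signal determines the universal cover and the lifted state up to isometry; c) On finite-dimensional invariant sets over tori or closed simply connected manifolds, respectively, finitely many generically chosen lags suffice; and d) In that setting, the VSA eigenfunctions are complete among invariant observables, provided almost every state has a regular point. Statements a) and b) need only an arbitrarily short record. They involve no control of the system and no assumption on the size or long-time behavior of the solution. We are not aware of earlier results of this kind.

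The proofs use the fact that a generic smooth function behaves in two opposite ways at different scales. At some scales it carries a small ripple that dominates its high derivatives. The response of the solution to that ripple is local, and records the spatial derivatives of the field in the signal. At other scales it is very close to an analytic function, so that the derivatives at one point determine the field everywhere. The first part uses the geometric optics expansion \cite{Lax}, and resembles the recovery of a metric from a symbol by Lee and Uhlmann \cite{LeeUhlmann}. The second is in the spirit of the lacunary quasi-analytic classes of Bernstein and Mandelbrojt \cite{Mandelbrojt}.

Section~\ref{secBackground} describes the equations and the delay map, and Section~\ref{secFormalism} states the two generic properties. Section~\ref{secProperties} contains the reconstruction theorems. Section~\ref{secFinite} treats finitely many lags and the VSA eigenfunctions, and Section~\ref{secKS} specializes to the KS model. We conclude in Section~\ref{secConclusions}. The two generic properties are proved in the appendices.

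\section{Background}\label{secBackground}

\subsection{Dynamical systems and spaces of nonlinearities}

We consider real $C^\infty$ solutions $u=(u^1,\dots,u^N)$, on an open time interval and a $d$-dimensional spatial domain $Y$, of
\begin{equation}\label{eqPDE}
\partial_t u+Lu=Bf(u).
\end{equation}
The equation belongs to one of the following classes.

\emph{Class I (flux equations).} The domain $Y$ is $\R^d$ or a flat torus, $N=1$, $f:\R\to\R^d$, and $B=\dv$. The operator $L$ has real constant coefficients, order $2m\ge2$, and principal symbol $\ell(\xi)>0$ for $\xi\neq0$.

\emph{Class II (reaction-diffusion systems).} The domain $(Y,g)$ is a connected, complete, real-analytic Riemannian manifold without boundary, $f:\R^N\to\R^N$, and $B$ is the identity. We set $L=D\Delta$, where $\Delta$ is the nonnegative Laplacian and $D$ is a real constant matrix with $D+D^\top$ positive definite.

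We fix $d$ and $L$ in Class~I, and $N$ and $D$ in Class~II. We also fix a real-analytic reference nonlinearity $f_*$, such as a polynomial. The function $f$ ranges over the complete metric space $\mathcal X=f_*+C_b^\infty$, where $C_b^\infty$ is the Fr\'echet space of smooth functions that are bounded together with each of their derivatives. A statement holds for \emph{generic} $f$ if it holds on a dense $G_\delta$ subset of $\mathcal X$. In each class, one such subset will serve for all results of this paper. It does not depend on the domain or the solution.

The \emph{signal} at a point $y\in Y$ is the scalar function $t\mapsto u^1(t,y)$.

\begin{defn}\label{defReg}
A point $(t,y)$ is \emph{regular} for $u$ if $\partial_tu^1(t,y)\ne0$ and $\nabla u^1(t,y)\ne0$. In Class~II we also require the differential of $u(t,\cdot):Y\to\R^N$ to be injective at $y$, which forces $N\ge d$.
\end{defn}

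\subsection{Delay-coordinate maps and dynamical symmetries}\label{secDelay}

The setting of this subsection will be needed only from Section~\ref{secFinite} on. In Class~I, let $Y$ be a torus and $G$ its group of translations. In Class~II, let $Y$ be closed and simply connected, and let $G$ be its isometry group. Let $A\subset C^\infty(Y;\R^N)$ be a compact, $G$-invariant set on which \eqref{eqPDE} generates an invertible flow $\Phi^t$. We assume that its upper box-counting dimension $d_A$ in the $L^2$ metric is finite, and write $u_x(t,\cdot)=\Phi^t(x)$.

The group acts on $\Omega=A\times Y$ by $h\cdot(x,y)=(x\circ h^{-1},h(y))$. For lags $\tau=(\tau_1,\dots,\tau_Q)\in(0,\infty)^Q$, the pointwise delay map is
\[
F_\tau(x,y)=\big(u^1_x(-\tau_1,y),\dots,u^1_x(-\tau_Q,y)\big).
\]
It is constant on $G$-orbits because $G$ commutes with the flow \cite[Proposition~1]{VSA}. Let $\mu$ be a flow-invariant probability measure on $A$, and let $\rho$ be the product of $\mu$ and the volume of $Y$. The VSA patterns are the eigenfunctions at nonzero eigenvalues of the compact self-adjoint operator
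\begin{equation}\label{eqK}
K_\tau\psi(\omega)=\int_\Omega e^{-|F_\tau(\omega)-F_\tau(\omega')|^2/\epsilon}\,\psi(\omega')\,d\rho(\omega'),\qquad\epsilon>0,
\end{equation}
on $L^2(\Omega,\rho)$. This is the unscaled Gaussian kernel of \cite{VSA}, where the lags are taken to be equally spaced.

\section{Generic nonlinearities and their high-frequency response}\label{secFormalism}

\subsection{Matched quantities}

Consider two solutions with the same $f$, defined near $(t_0,y_0)$ and $(t_0,\tilde y_0)$ on possibly different domains. We regard them as a single solution $u$ on the disjoint union of the two neighborhoods. For a smooth function $F$ on this union, let $[F]$ be the Taylor series at $t_0$ of
\[
t\mapsto F(t,y_0)-F(t,\tilde y_0).
\]
We call $F$ \emph{matched} if $[F]=0$. A smooth function of matched quantities is matched. If $c$ is matched, then $[cF]=c[F]$, where $c$ on the right stands for its common Taylor series at the two sensors.

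A \emph{basic expression of order $s\ge0$} is a spatial derivative $\partial^\beta u$ with $|\beta|=s$ in Class~I. In Class~II it is a function
\[
X_{j_1}\cdots X_{j_s}u^k,\qquad X_j=\langle\nabla u^j,\nabla\,\cdot\,\rangle_g.
\]
For a basic expression $I=I(u)$, we denote by $I'$ its linearization in $u$ at fixed metric. This is a differential operator of order $s$.

\subsection{Response to a ripple in the nonlinearity}

Let $\eta\in\mathbb Q^N$ and $\phi=\eta\cdot u$. Let $\chi$ be one of the constant coordinate vectors in the target space of $f$ or, in Class~II, one of the functions $\chi(u)=\tanh(u^k)De_1$. Adding a small multiple of $\chi(u)e^{i\lambda\eta\cdot u}$ to $f$ leads to the linearized equation
\begin{equation}\label{eqWKB}
\mathcal P(e^{i\lambda\phi}a)=B\big(e^{i\lambda\phi}\chi(u)\big),\qquad \mathcal Pw=\partial_tw+Lw-B(f'(u)w).
\end{equation}
The operator $e^{-i\lambda\phi}\mathcal Pe^{i\lambda\phi}$ is a polynomial in $\lambda$. Its leading coefficient, $\ell(\nabla\phi)$ or $|\nabla\phi|^2D$, is invertible wherever $\nabla\phi\neq0$. There, \eqref{eqWKB} has a unique formal solution $a=\sum_{l\ge0}\lambda^{-\kappa-l}a_l$, with
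\begin{equation}\label{eqA0}
\kappa=2m-1,\quad a_0=\frac{i\chi\cdot\nabla\phi}{\ell(\nabla\phi)}\quad\text{(Class I)};\qquad
\kappa=2,\quad a_0=\frac{D^{-1}\chi(u)}{|\nabla\phi|^2}\quad\text{(Class II)}.
\end{equation}
For a basic expression $I$ of order $s$, we define its \emph{response coefficients} $I_l$ by
\begin{equation}\label{eqIl}
e^{-i\lambda\phi}I'(e^{i\lambda\phi}a)=\sum_{l\ge0}\lambda^{s-\kappa-l}I_l.
\end{equation}
On the set $\nabla\phi\ne0$, each $a_l$ and $I_l$ is a smooth function of finitely many derivatives of $u$, of the metric, and of $f$ evaluated at $u$.

\begin{prop}\label{propTransfer}
For generic $f$, the following holds for every pair of solutions and all $I,\eta,\chi$ as above. Suppose that $\phi$ and $I$ are matched, and that $\partial_t\phi\ne0$ and $\nabla\phi\ne0$ at both sensors at time $t_0$. Then every response coefficient $I_l$ is matched.
\end{prop}

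The proof is in Appendix~\ref{appTransfer}. By linearity, the conclusion extends to every constant complex vector $\chi$.

\subsection{Unique continuation from a point}

We call a smooth function \emph{flat} at a point if it vanishes there with all its derivatives. The second generic property is proved in Appendix~\ref{appQA}.

\begin{prop}\label{propQA}
For generic $f$, the following holds. Let $u,\tilde u$ be solutions on the same domain $Y$. Let $J$ be a function on $Y$ which, in local analytic coordinates (standard coordinates in Class~I), is a polynomial with rational coefficients in the $g^{ij}$ and in $u$, $\tilde u$, and their derivatives at a fixed time $t_0$. If $J$ is flat at one point, then $J\equiv0$.
\end{prop}

\begin{cor}\label{corReg}
Let $f$ be generic. If a solution has a regular point at time $t_0$, then the points that are not regular at that time have zero volume, and are isolated if $d=1$. In Class~I, a regular point exists unless $u(t_0,\cdot)$ is an equilibrium or is spatially constant.
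\end{cor}

\begin{proof}
The nonregular points are the zeros of $\partial_tu^1$, of $|\nabla u^1|^2$, and, in Class~II, of $\det(g^{ij})\det(\partial_iu\cdot\partial_ju)$. By Proposition~\ref{propQA}, each of these functions vanishes identically or is nowhere flat. In the latter case, at each of its zeros some derivative of order $\geq0$ vanishes and has nonzero gradient. Its zero set is then contained in countably many hypersurfaces, and zeros of finite order are isolated when $d=1$. Both claims follow.
\end{proof}

\section{Reconstruction from a point signal}\label{secProperties}

In both theorems below, the hypothesis on the signals holds whenever they agree on a set of times accumulating at $t_0$.

\subsection{Translation-invariant equations}

\begin{thm}\label{thmFlux}
In Class~I, the following holds for generic $f$. Let $u,\tilde u$ be solutions on $\R^d$, and let $(t_0,y_0)$ and $(t_0,\tilde y_0)$ be regular for $u$ and $\tilde u$, respectively. If $u(\cdot,y_0)$ and $\tilde u(\cdot,\tilde y_0)$ have the same Taylor series at $t_0$, then
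\[
u(t_0,y_0+y)=\tilde u(t_0,\tilde y_0+y)\qquad\text{for all }y\in\R^d.
\]
\end{thm}

Solutions on tori are included by lifting, and the two tori need not be the same.

\begin{proof}
Take $\phi=u$. We show by induction on $n$ that $\partial^\beta u$ is matched for $|\beta|\le n$. The case $n=0$ is the hypothesis. Assume the claim for $n$, and let $|\beta|\le n$. By Proposition~\ref{propTransfer}, every coefficient of the formal series
\[
e^{-i\lambda u}\partial^\beta(e^{i\lambda u}a)=\partial^\beta a+\sum_{\beta'<\beta}c_{\beta'}\partial^{\beta'}a
\]
is matched. The $c_{\beta'}$ are polynomials in $\lambda$ and in derivatives of $u$ of order at most $n$, so they have matched coefficients. Induction on $|\beta|$ shows that all $\partial^\beta a_l$ with $|\beta|\le n$ are matched.

Take $l=0$ and let $\chi$ run over the coordinate vectors. By \eqref{eqA0}, $\partial^\beta(\Psi(\nabla u))$ is matched for $|\beta|\le n$, where $\Psi(\xi)=\xi/\ell(\xi)$. This map is a diffeomorphism of $\R^d\setminus\{0\}$, with inverse $\zeta\mapsto\ell(\zeta)^{-1/(2m-1)}\zeta$. By the chain rule, $\partial^\beta\nabla u$ is matched for $|\beta|\le n$, which completes the induction.

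Thus the difference of the two translated solutions at time $t_0$ is flat at $y=0$. It vanishes by Proposition~\ref{propQA}.
\end{proof}

\subsection{Reaction-diffusion systems on an unknown domain}

\begin{thm}\label{thmRD}
In Class~II, the following holds for generic $f$. Let $u,\tilde u$ be solutions on complete connected real-analytic manifolds $Y,\tilde Y$, and let $(t_0,y_0)$ and $(t_0,\tilde y_0)$ be regular for $u$ and $\tilde u$, respectively. Suppose that $u^1(\cdot,y_0)$ and $\tilde u^1(\cdot,\tilde y_0)$ have the same Taylor series at $t_0$. Then there is an isometry $h$ from the universal cover of $\tilde Y$ onto that of $Y$, taking a lift of $\tilde y_0$ to a lift of $y_0$, such that the lifted solutions satisfy
\[
\tilde u(t_0,\cdot)=u(t_0,\cdot)\circ h.
\]
If both domains are simply connected, or if the only isometries preserving each lifted state are its deck transformations, then $h$ defines an isometry $\tilde Y\to Y$.
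\end{thm}

The passage to covers cannot be avoided in general, since a solution and its lift have the same signal.

\begin{proof}
\emph{Step 1: The other species and the dimension.} Apply Proposition~\ref{propTransfer} to $I=\phi=u^1$, first with $\chi=De_1$ and then with $\chi=\tanh(u^k)De_1$. By \eqref{eqA0}, the functions $|\nabla u^1|^{-2}$ and $\tanh(u^k)|\nabla u^1|^{-2}$ are matched. Hence every $u^k$ is matched.

From now on, $\eta$ is a rational vector so close to $e_1$ that $\phi=\eta\cdot u$ satisfies the hypotheses of the proposition. With $I=u^1$ and $\chi=De_1$, we find that $|\nabla\phi|^2$ is matched. Varying $\eta$ shows that the entries
\[
\Gamma^{jk}=X_ju^k=\langle\nabla u^j,\nabla u^k\rangle_g
\]
are matched. At a regular point, the rank of $\Gamma$ is the dimension of the domain. The two domains therefore have the same dimension $d$.

After relabeling the species, we may assume that $(\Gamma^{ij})_{i,j\le d}$ is invertible at the sensors. Then $z=(u^1,\dots,u^d)$ is a time-dependent spatial coordinate system near each sensor. Write $\partial_i=\partial/\partial z^i$, while $\partial_t$ remains the time derivative at a fixed point of the domain. In these coordinates,
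\begin{equation}\label{eqCoord}
g^{ij}=\Gamma^{ij}\quad(i,j\le d),\qquad X_j=\sum_{i\le d}\Gamma^{ji}\partial_i\quad(j\le N).
\end{equation}

\emph{Step 2: Counting derivatives.} For $n\ge1$, let $\cA_n$ be the algebra of polynomials in basic expressions of order at most $n$, whose coefficients are smooth complex functions of $(u,\Gamma)$ near their common value at the sensors. We use the same notation for vectors with entries in $\cA_n$. By Step~1, all elements of $\cA_1$ are matched.

By \eqref{eqCoord}, $X_j$ and $\partial_i$ map $\cA_n$ to $\cA_{n+1}$, and $\partial_iu\in\cA_1$. The second-order coefficients of $\Delta$ lie in $\cA_1$ and its first-order coefficients in $\cA_2$. Hence $\Delta\cA_n\subset\cA_{n+2}$, and $\Delta u$ and $\partial_tu=f(u)-D\Delta u$ lie in $\cA_2$. The identity $\partial_tX_jF=X_j\partial_tF+\langle\nabla\partial_tu^j,\nabla F\rangle_g$ then gives $\partial_t\cA_n\subset\cA_{n+2}$.

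Let $\chi=e\in\mathbb C^N$ be an eigenvector of $D$. Equation \eqref{eqWKB} gives, for $l\ge1$ and with $a_{-1}=0$,
\[
-|\nabla\phi|^2Da_l=i\big(\partial_t\phi+D\Delta\phi-2D\langle\nabla\phi,\nabla\,\cdot\,\rangle_g\big)a_{l-1}+\big(\partial_t+D\Delta-f'(u)\big)a_{l-2}.
\]
Every operation here preserves scalar multiples of $e$, except multiplication by $f'(u)$. By induction,
\begin{equation}\label{eqSplit}
a_l=\alpha_le+r_l,\qquad\alpha_l\in\cA_{l+1}\text{ scalar},\qquad r_0=r_1=0,\qquad r_l\in\cA_l\quad(l\ge2).
\end{equation}
Moreover, $\alpha_0$ is a nonzero constant multiple of $|\nabla\phi|^{-2}$.

\emph{Step 3: All basic expressions are matched.} Assume that $\cA_n$ is matched for some $n\ge1$. By \eqref{eqSplit},
\begin{equation}\label{eqLow}
[\partial^\beta a_l]=0\quad\text{if }|\beta|+l<n,\qquad[\partial^\beta a_l]=[\partial^\beta\alpha_l]\,e\quad\text{if }|\beta|+l=n.
\end{equation}
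We show that the second expression also vanishes, by induction on $s=|\beta|$. For $s=0$, apply Proposition~\ref{propTransfer} to $I=u^k$, for which $I_n$ is the $k$-th component of $a_n$.

For $1\le s\le n$, take the matched basic expression $I=X_{j_1}\cdots X_{j_{s-1}}\Gamma^{jk}$. Its linearization has coefficients in $\cA_s$, and
\[
I'w=X_{j_1}\cdots X_{j_{s-1}}(X_jw^k+X_kw^j)+\text{terms with fewer than $s$ derivatives of $w$}.
\]
By \eqref{eqIl},
\[
I_n=\sum_{p+|\beta|\le s}c_{p\beta}\cdot\partial^\beta a_{n-s+p},\qquad c_{p\beta}\in\cA_s\subset\cA_n.
\]
The terms with $|\beta|<s$ are matched, by \eqref{eqLow} and the induction on $s$. The remaining terms have $p=0$ and come from the principal part of $I'$. Since $[I_n]=0$, we obtain $S_je^k+S_ke^j=0$ for all $j,k\le N$, where
\[
S_j=\sum_{i_1,\dots,i_s\le d}\Gamma^{j_1i_1}\cdots\Gamma^{j_{s-1}i_{s-1}}\Gamma^{ji_s}\,[\partial_{i_1}\cdots\partial_{i_s}\alpha_{n-s}].
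\]
Choose $k$ with $e^k\ne0$. Setting $j=k$ gives $S_k=0$, and then $S_j=0$ for all $j$. The indices $j_1,\dots,j_{s-1}$ are arbitrary and $(\Gamma^{ij})_{i,j\le d}$ is invertible. Hence $[\partial^\beta\alpha_{n-s}]=0$ for $|\beta|=s$, as required.

The case $s=n$ shows that $\partial^\beta|\nabla\phi|^2$ is matched for $|\beta|\le n$. Varying $\eta$, the same holds for $\partial^\beta\Gamma^{jk}$. By \eqref{eqCoord}, every basic expression of order $n+1$ is matched. Thus $\cA_n$ is matched for all $n$.

\emph{Step 4: Construction of the isometry.} We now distinguish the two solutions again. At time $t_0$, let $h_0=z^{-1}\circ\tilde z$, a smooth local diffeomorphism taking $\tilde y_0$ to $y_0$. By Step~3 and \eqref{eqCoord}, both $h_0^*g-\tilde g$ and $u(t_0,\cdot)\circ h_0-\tilde u(t_0,\cdot)$ are flat at $\tilde y_0$. Define the analytic map
\[
h=\exp_{y_0}\circ\,dh_0|_{\tilde y_0}\circ\exp_{\tilde y_0}^{-1}.
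\]
The same formula, with the exponential map of $h_0^*g$ in place of that of $\tilde g$, gives $h_0$. The Taylor series of an exponential map depends only on that of the metric, so $h$ and $h_0$ have the same Taylor series. The analytic tensor $h^*g-\tilde g$ is therefore flat at $\tilde y_0$, and $h$ is a local isometry.

An isometry between connected open subsets of complete, simply connected, real-analytic Riemannian manifolds extends to a global isometry \cite[Ch.~VI, Corollary~6.4]{KN}. We extend $h$ to the universal covers in this way. Then $u\circ h$ and $\tilde u$ are solutions on the same domain, and their difference at time $t_0$ is flat at a point. It vanishes by Proposition~\ref{propQA}. Finally, $h$ conjugates the symmetry groups of the two lifted states. If these are the deck groups, $h$ descends to an isometry of the quotients.
\end{proof}

Some restriction on $f$ is needed in both theorems. For the heat equation on the circle, the solutions $e^{-t}(\cos y+c\sin y)$ with $c>0$ are regular at $y=0$ and have the same signal there. No two of them are related by an isometry.

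\section{Finitely many delays}\label{secFinite}

\subsection{Fibers of the pointwise delay map}

We return to the setting of Section~\ref{secDelay}. Let $\Omega_\tau\subset\Omega$ be the open, $G$-invariant set of pairs $(x,y)$ such that $(-\tau_q,y)$ is regular for $u_x$ for every $q$. Theorems~\ref{thmFlux} and~\ref{thmRD} say that signals of inequivalent pairs cannot have contact of infinite order at a time when both are regular. This permits a dimension count of the kind used in \cite{KR,Sontag}.

\begin{thm}\label{thmTakens}
Let $f$ be generic, let $Y,G,A$ be as in Section~\ref{secDelay}, and let $Q>2(d_A+d)$. For Lebesgue almost every $\tau\in(0,\infty)^Q$, two points of $\Omega_\tau$ have the same image under $F_\tau$ if and only if they lie in the same $G$-orbit.
\end{thm}

\begin{proof}
It suffices to consider $\tau\in(0,T)^Q$ for a fixed $T$. For $p=(x,y,\tilde x,\tilde y)\in\Omega^2$ and $t\in[-T,0]$, set
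\[
\delta_p(t)=u^1_x(t+T+1,y)-u^1_{\tilde x}(t+T+1,\tilde y).
\]
Since $\Phi^{T+1}$ maps $A$ onto itself, every difference of two signals on $[-T,0]$ has this form. The difference of two solutions in $A$ solves a linear parabolic equation whose coefficients are uniformly bounded in every $C^n$ norm. The energy estimate and parabolic smoothing then show that $p\mapsto\delta_p$ is Lipschitz into $C^n([-T,0])$ for each $n$, when $A$ has the $L^2$ metric.

Let $Z_n=\{(p,t):\delta_p^{(n)}(t)=0,\ \delta_p^{(n+1)}(t)\ne0\}$. For two points $(p,t),(p',t')$ of $Z_n$ in a small neighborhood of a given point of $Z_n$, the mean value theorem gives
\[
c|t-t'|\le|\delta_p^{(n)}(t')|=|\delta_p^{(n)}(t')-\delta_{p'}^{(n)}(t')|\le C\operatorname{dist}(p,p'),\qquad c>0.
\]
Hence $\bigcup_{n\ge0}Z_n$ is covered by countably many graphs $t=\theta_i(p)$ of Lipschitz functions on subsets of $\Omega^2$. Let $E\subset\R^Q$ be the union of the images of all maps $-(\theta_{i_1},\dots,\theta_{i_Q})$. Its Hausdorff dimension is at most $2(d_A+d)<Q$, so $E$ is a null set.

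Suppose that $\tau\notin E$ and that two points of $\Omega_\tau$ have the same delay vector. The corresponding $\delta_p$ vanishes at every $-\tau_q$. If all these zeros had finite order, $\tau$ would lie in $E$. So $\delta_p$ is flat at some $-\tau_q$. By Theorem~\ref{thmFlux} or~\ref{thmRD}, the two pairs are related by an element of $G$ at that time, and hence at time $0$. The converse was noted in Section~\ref{secDelay}.
\end{proof}

\subsection{Completeness of the VSA eigenfunctions}

Let $H^G\subset L^2(\Omega,\rho)$ be the closed subspace of functions that agree almost everywhere with a Borel function on the orbit space $\Omega/G$. The measure $\mu$ need not be $G$-invariant.

\begin{thm}\label{thmVSA}
Let $f$ be generic and $Y,G,A,\mu$ be as in Section~\ref{secDelay}. Suppose that $\mu$-almost every state has a regular point. Then, for every bandwidth $\epsilon>0$:
\begin{enumerate}
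\item[(a)] If $Q>2(d_A+d)$, then $\overline{\ran K_\tau}=H^G$ for almost every $\tau\in(0,\infty)^Q$. Thus $H^G$ has an orthonormal basis of VSA eigenfunctions at nonzero eigenvalues.
\item[(b)] For every $T>0$, the spaces $\overline{\ran K_\tau}$ for the equally spaced lags $\tau_q=qT/2^j$, $1\le q\le2^j$, increase with $j$, and their union is dense in $H^G$.
\end{enumerate}
\end{thm}

\begin{proof}
The Gaussian has a strictly positive Fourier transform. Hence $\langle\psi,K_\tau\psi\rangle=0$ if and only if the pushforward of $\psi\rho$ under $F_\tau$ vanishes. Since $K_\tau$ is nonnegative, $\overline{\ran K_\tau}$ is the space of all square-integrable functions of $F_\tau$. This space is contained in $H^G$.

By Corollary~\ref{corReg} and the invariance of $\mu$, the set $\Omega_\tau$ has full measure. For $\tau$ as in Theorem~\ref{thmTakens}, $F_\tau$ induces a continuous injection on the $\sigma$-compact metric space $\Omega_\tau/G$. Its inverse is Borel, so every element of $H^G$ is a function of $F_\tau$. This proves (a).

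In (b), the sets of lags are nested and their union is dense in $[0,T]$. Two points with the same samples at all these lags have the same signal on $[-T,0]$. If both are regular at time $-T/2$, which is a condition of full measure, they lie in the same orbit by Theorem~\ref{thmFlux} or~\ref{thmRD}. As in (a), every element of $H^G$ is then a Borel function of the countable family of samples. The martingale convergence theorem gives (b).
\end{proof}

In Class~II, the space $H^G$ contains the fields $(x,y)\mapsto x^k(y)$ of all the unobserved species. They too can therefore be expanded in eigenfunctions computed from the first species alone.

\section{Application to the Kuramoto-Sivashinsky model}\label{secKS}

Taking $d=1$, $L=\partial_y^4+\partial_y^2$, and $f_*(u)=-u^2/2$ in Class~I gives
\begin{equation}\label{eqKS}
\partial_tu+\partial_y^4u+\partial_y^2u+u\,\partial_yu+\partial_y\big(b(u)\big)=0,\qquad b\in C_b^\infty(\R).
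\end{equation}
This equation is translation invariant and conserves the spatial mean for every $b$. The usual KS model is the case $b=0$. Its additional symmetry $u(y)\mapsto-u(-y)$ reverses the sign of the signal, so translations are the relevant group for the delay map. Constants are equilibria of \eqref{eqKS}, and the preceding results give the following.

\begin{cor}
For $b$ in a dense $G_\delta$ subset of $C_b^\infty(\R)$, the following statements hold simultaneously for all spatial periods.
\begin{enumerate}
\item[(a)] For every smooth periodic solution and every time at which it is not an equilibrium, all but finitely many points of the circle are regular.
\item[(b)] Among regular sensors, the signal on an arbitrarily short interval around that time determines the state up to translation, and in particular its minimal spatial period.
\item[(c)] Theorem~\ref{thmTakens} applies to every set $A$ as in Section~\ref{secDelay} with $Q>2d_A+2$. Theorem~\ref{thmVSA} applies to every invariant probability measure on $A$ that gives zero mass to the equilibria.
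\end{enumerate}
\end{cor}

The exclusion of equilibria is necessary, since a nonconstant steady profile takes the same value at points where its slopes have opposite signs. The corollary makes no claim about $b=0$, and our method cannot reach that case. The proof that the spatial derivatives are matched uses the solutions only near the sensors. For analytic $b$, the Cauchy-Kovalevskaya theorem produces local solutions with the same $u(t,0)$ and different $\partial_yu(t,0)$. A proof for $b=0$ would have to use global information.

\section{Conclusions}\label{secConclusions}

For generic equations in the two classes considered here, the signal at a regular point loses no information beyond a translation, or an isometry of the universal cover. In the setting of Section~\ref{secDelay}, this gives a delay embedding theorem modulo symmetry for a fixed point observable, on the set of points that are regular at the sampled times. When almost every state has a regular point, it also identifies the closed span of the VSA eigenfunctions with the full space of invariant observables.

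The results are uniqueness statements, and genericity is meant in the sense of Baire category. We obtain no stability estimate, and no statement for any particular polynomial nonlinearity. Exact recovery from finitely many samples is proved for almost every choice of lags, while for equally spaced lags we prove completeness only under refinement. In Class~II, it remains open whether the analyticity of the metric and the condition $N\ge d$ can be removed.

\appendix

\section{Interior estimates}\label{appEst}

We work in local coordinates with the sensor at $(t,y)=(0,0)$, using standard coordinates and the Euclidean metric in Class~I. For $R\in\mathbb N$, let $C_R=\{|t|<1/R,\ |y|<1/R\}$. Call a metric \emph{$R$-bounded} if $d\le R$, its coefficients extend holomorphically to the complex ball of radius $2/R$ with modulus at most $R$, and $(g_{ij})\ge R^{-1}\mathrm{Id}$ on the real ball. Let $\mathcal S_R(f)$ be the set of pairs $(g,u)$, where $g$ is $R$-bounded and $u$ is a smooth solution of \eqref{eqPDE} on $C_R$ with $\|u\|_{C^1(C_R)}\le R$. Near any given point, every solution belongs to $\mathcal S_R(f)$ for all large $R$.

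Let $\|\cdot\|_{n,U}$ be the $H^n$ norm in $(t,y)$. For cylinders $U'\Subset U\subseteq C_R$, we use the standard interior estimates for linear parabolic equations \cite{FriedmanBook,Hormander}:
\begin{align}
\|v\|_{n+1,U'}&\le C\big(\|(\partial_t+L)v\|_{n,U}+\|v\|_{n,U}\big),\label{eqP1}\\
\|\nabla v\|_{n,U'}&\le C\big(\|r_0\|_{n,U}+\|r_1\|_{n,U}+\|v\|_{n,U}\big)\quad\text{if }(\partial_t+L)v=r_0+\dv r_1.\label{eqP2}
\end{align}
The constants are uniform over $R$-bounded metrics. The second estimate is needed only in Class~I.

\begin{lem}\label{lemTame}
Let $\lambda,M\ge1$, $m_n=1+\lambda^{n-M}$, and $\sigma=R+1$. Let $v$ be a smooth solution of $(\partial_t+L)v=BF(v)+r$ on a cylinder $U\subseteq C_R$, with an $R$-bounded metric. Suppose that $\|v\|_{C^1(U)}\le c$ and
\[
\|F\|_{C^n(\{|v|\le c\})}+\|r\|_{C^n(U)}\le c_nm_n\qquad\text{for all }n.
\]
Then $\|v\|_{C^n(U')}\le c_n'm_{n+\sigma}$ for every $U'\Subset U$ and every $n$. The constants $c_n'$ depend only on $n,R,U,U',c$ and the sequence $(c_j)$.
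\end{lem}

\begin{proof}
By Sobolev embedding, it suffices to prove $\|v\|_n\lesssim m_n$ on all relatively compact subcylinders. This holds for $n\le1$. Assume it up to order $n\geq1$.

A derivative of $F(v)$ of order $p\ge1$ is a sum of terms $F^{(j)}(v)(\partial^{\gamma_1}v,\dots,\partial^{\gamma_j}v)$, with $|\gamma_i|\ge1$ and $\sum|\gamma_i|=p$. Apply the Gagliardo-Nirenberg-Moser product inequality \cite[Ch.~13, \S3]{Taylor} to the first derivatives of $v$, which are bounded. It bounds the $L^2$ norm of such a term by a constant times $m_j\|v\|_{p-j+1}$. If $p-j+1\le n$, this is $\lesssim m_jm_{p-j+1}\le3m_p$. In particular, $\|F(v)\|_n\lesssim m_n$. In Class~II, \eqref{eqP1} completes the induction.

In Class~I, \eqref{eqP2} first gives $\|\nabla v\|_n\lesssim m_n$. This controls the terms $F'(v)\partial^\gamma\nabla v$ with $|\gamma|=n$. They are the only terms in the derivatives of $\dv F(v)$ up to order $n$ that were not covered above. Hence $\|\dv F(v)\|_n\lesssim m_{n+1}$, and \eqref{eqP1} again completes the induction.
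\end{proof}

The case $\lambda=1$, together with the theorems of Montel and Arzel\`a-Ascoli, yields the following compactness property.

\begin{cor}\label{corCompact}
If $f_i\to f$ in $\mathcal X$ and $(g_i,u_i)\in\mathcal S_R(f_i)$, then a subsequence converges in $C^\infty_{\mathrm{loc}}(C_R)$ to an element of $\mathcal S_R(f)$.
\end{cor}

\section{Proof of Proposition~\ref{propTransfer}}\label{appTransfer}

\subsection{Reduction to closed sets}

In this appendix, a tilde marks quantities belonging to the second solution. Fix $I$ of order $s$, $\eta$, $\chi$, and integers $k\ge0$, $R\ge1$. Put
\[
c_{jl}=\partial_t^j(I_l-\tilde I_l)(0,0).
\]
Let $\mathcal F$ be the set of $f\in\mathcal X$ for which there are $(g,u),(\tilde g,\tilde u)\in\mathcal S_R(f)$ such that:
\begin{enumerate}
\item[(i)] $\phi$ and $I$ are matched;
\item[(ii)] $|\partial_t\phi|$, $|\nabla\phi|$, and $|\nabla\tilde\phi|$ are at least $1/R$ at the origin;
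\item[(iii)] $c_{jl}=0$ for $j+l<k$, and $\max_{j+l=k}|c_{jl}|\ge1/R$.
\end{enumerate}
There are countably many such sets $\mathcal F$. Any $f$ that violates the proposition lies in one of them: take $k$ to be the least value of $j+l$ with $c_{jl}\ne0$, and take $R$ large. Each $\mathcal F$ is closed by Corollary~\ref{corCompact}. By Baire's theorem, it remains to show that $\mathcal F$ has empty interior.

Fix $f_0\in\mathcal X$, put $K=\sigma+\kappa+k+1$, and let
\[
f_\lambda(u)=f_0(u)+\varepsilon\chi(u)\cos(\lambda\,\eta\cdot u),\qquad\varepsilon=\lambda^{-M}.
\]
Given a neighborhood of $f_0$, for every sufficiently large integer $M$ it contains $f_\lambda$ for all large $\lambda$. We show that, if $M$ is large in terms of $K$, $s$, and the order of $L$, then $f_\lambda\notin\mathcal F$ for all large $\lambda$.

Suppose instead that there are solutions $u,\tilde u$ for $f_\lambda$ satisfying (i)--(iii), along a sequence $\lambda\to\infty$. The solutions and metrics may depend on $\lambda$. The quantities $\mathcal P$, $a_l$, and $I_l$ are computed with $f_\lambda$. All constants below are independent of $\lambda$, and all estimates hold for both solutions.

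\subsection{Separation of the oscillatory part}

Write $F=\cO(\delta)$ if $|\partial^\gamma F|\le C_\gamma\delta\lambda^{|\gamma|}$ for every space-time multi-index $\gamma$, on a fixed cylinder around the origin. These bounds multiply under products. A smooth function of $\cO(1)$ quantities is $\cO(1)$, as long as they stay in a compact subset of its domain.

Lemma~\ref{lemTame} gives $|\partial^\gamma u|\lesssim1+\lambda^{|\gamma|+\sigma-M}$. Therefore
\[
\partial^\gamma u=\cO(1)\quad(|\gamma|\le M-\sigma),\qquad e^{i\lambda\phi}=\cO(1),\qquad f_\lambda^{(j)}(u)=\cO(1)\quad(j\le M).
\]
In particular $u$ is bounded in $C^2$, so by (ii), $|\nabla\phi|\ge1/(2R)$ on a fixed cylinder. We take $M$ so large that $a_l$ and $I_l$ for $l\le K$, together with their derivatives up to order $K+s+\operatorname{ord}L$, are $\cO(1)$ there. We also require $M>K+s+2$. Define
\[
w=\varepsilon\re\Big(e^{i\lambda\phi}\sum_{l=0}^K\lambda^{-\kappa-l}a_l\Big),\qquad v=u-w.
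\]
Then $w=\cO(\varepsilon)$. Since $\operatorname{ord}L-\kappa\le1$, the recursion defining the $a_l$ gives
\[
\mathcal Pw=B\big(\varepsilon\chi(u)\cos\lambda\phi\big)+\cO(\varepsilon\lambda^{-K}).
\]
Subtracting this from the equation for $u$, we get
\[
(\partial_t+L)v=B\big(f_0(u)-f_\lambda'(u)w\big)+\cO(\varepsilon\lambda^{-K}).
\]
We have $f_\lambda'(u)-f_0'(u)=\cO(\varepsilon\lambda)$, so Taylor's formula gives $f_0(u)-f_\lambda'(u)w=f_0(v)+\cO(\varepsilon^2\lambda)$. As $B$ has order at most one and $M\ge K+2$,
\[
(\partial_t+L)v=Bf_0(v)+\cO(\lambda^{-M-K}).
\]
We apply Lemma~\ref{lemTame} again, now with $F=f_0$ and with $M+K$ in place of $M$. On a smaller fixed cylinder,
\[
|\partial^\gamma v|\lesssim1+\varepsilon\lambda^{|\gamma|+\sigma-K}.
\]
The expression $I(v)$ is a polynomial in derivatives of $v$ of order at most $s$, with coefficients bounded in every $C^n$ norm. For $M'\ge0$ we have $\prod_i(1+\lambda^{n_i-M'})\lesssim1+\lambda^{\sum n_i-M'}$. Using this with $M'=M+K-s-\sigma$ yields
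\begin{equation}\label{eqSmooth}
|\partial_t^nI(v)|\lesssim1+\varepsilon\lambda^{n+s+\sigma-K}\qquad\text{for every }n.
\end{equation}
Finally, $I(u)=I(v)+I'w+\cO(\varepsilon^2\lambda^{2s})$. By \eqref{eqIl} and the choice of $M$,
\begin{equation}\label{eqExpand}
I(u)=I(v)+\varepsilon\lambda^{s-\kappa}\re\Big(e^{i\lambda\phi}\sum_{l=0}^k\lambda^{-l}I_l\Big)+\cO(\varepsilon\lambda^{s-\kappa-k-1}).
\end{equation}

\subsection{Comparison of the two signals}

Introduce the fast time $\theta=\lambda t$, and set
\[
E_\lambda(\theta)=e^{i\lambda\phi(\theta/\lambda,0)},\qquad q_\lambda(\theta)=\sum_{l=0}^k\lambda^{k-l}(I_l-\tilde I_l)(\theta/\lambda,0).
\]
Fix any $n>M+\kappa+k$. Apply $\partial_t^n$ at the origin to \eqref{eqExpand} for both solutions, subtract, and divide by $\varepsilon\lambda^{n+s-\kappa-k}$. By (i), the left side vanishes, and $\tilde\phi$ may be replaced by $\phi$ in the exponential. By \eqref{eqSmooth}, the terms $I(v)$ and $I(\tilde v)$ contribute at most a constant times $\lambda^{M+\kappa+k-n-s}+\lambda^{-1}$. Hence
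\begin{equation}\label{eqLimit}
\lim_{\lambda\to\infty}\partial_\theta^n\re(E_\lambda q_\lambda)(0)=0\qquad\text{for every }n>M+\kappa+k.
\end{equation}

Pass to a subsequence along which $E_\lambda(0)\to\zeta$, $\partial_t\phi(0,0)\to\nu$, and $c_{j,k-j}\to c_j$ for $0\le j\le k$. Then $|\zeta|=1$. By (ii), $\nu\ne0$, and by (iii), the $c_j$ are not all zero. Since $\partial_t^2\phi=\cO(1)$, each derivative of $E_\lambda$ at $0$ converges to the corresponding derivative of $\zeta e^{i\nu\theta}$.

Next, $q_\lambda^{(j)}(0)=\sum_{l\le k}\lambda^{k-l-j}c_{jl}$. The terms with $j+l<k$ vanish by (iii). Those with $j+l>k$ tend to zero, because the derivatives of $I_l$ up to order $k+1$ are $\cO(1)$, which gives $|c_{jl}|\lesssim\lambda^{\max(0,j-k-1)}$. Thus each derivative of $q_\lambda$ at $0$ converges to the corresponding derivative of the nonzero polynomial
\[
q(\theta)=\sum_{j=0}^kc_j\theta^j/j!.
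\]
By \eqref{eqLimit}, the analytic function $\re(\zeta e^{i\nu\theta}q(\theta))$ has only finitely many nonzero Taylor coefficients, so it is a polynomial. This is impossible, since the functions $\theta^je^{i\nu\theta}$, $\theta^je^{-i\nu\theta}$, and $\theta^j$ with $j\ge0$ are linearly independent. Hence $\mathcal F$ has empty interior. \qed

\section{Proof of Proposition~\ref{propQA}}\label{appQA}

We use the following classical theorem \cite{Friedman}: a smooth solution of a parabolic system whose coefficients and nonlinearity are real-analytic is real-analytic in the space variables in the interior of its domain.

Fix a dimension, a polynomial expression $J$ as in the proposition, and integers $R,R'\ge1$. Let $\mathcal G$ be the set of $f\in\mathcal X$ for which there are $(g,u),(g,\tilde u)\in\mathcal S_R(f)$ such that, at time $0$, the function $J$ is flat at $y=0$ and
\[
\max_{|y|\le1/(2R)}|J(y)|\ge1/R'.
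\]
By Corollary~\ref{corCompact}, $\mathcal G$ is closed. It contains no real-analytic $f$. Indeed, time derivatives can be eliminated with \eqref{eqPDE}, so for such $f$ the function $J$ is analytic on the ball $|y|<1/R$. Real-analytic functions are dense in $\mathcal X$, because Gaussian mollifications of $f-f_*$ converge in $C_b^\infty$. Hence $\mathcal G$ is nowhere dense.

Let $f$ lie outside the countable union of these sets. If $J$ is flat at a point of $Y$, choose $R$ so that both solutions belong to $\mathcal S_R(f)$ in a chart centered there. Since $R'$ is arbitrary, $J$ vanishes near that point. The set of flat points of $J$ is therefore open. It is also closed, and $Y$ is connected, so it is empty or all of $Y$. \qed

\end{document}
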